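# Weighted restricted 2-matching beyond odd cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** We wish to partition the nodes of an edge-weighted graph, at minimum cost, into edges and prescribed odd sets ("blocks"), each of which has a price. Restricted perfect 2-matching, studied by Pap, is the case of odd cycles priced at half their weight. We attach a threshold to every odd set and assume that no block is priced below its threshold. We then prove a min–max formula and reduce the problem on $n$ nodes to $O(n^2)$ problems in which exactly one block is used. This gives strongly polynomial algorithms for listed blocks of any size and shape, and for all odd cycles outside a given list. The number of blocks used may be bounded from above. The threshold is sharp: the problem is NP-hard for listed copies of any fixed block priced below it. In particular, let listed copies of a fixed graph of odd order at least three be priced at $h\cdot c/2$, where $h$ is a fixed rational vector and $c$ is an arbitrary weight vector. The problem is polynomial if $h$ lies in the subtour polytope, and NP-hard otherwise. Odd cycles are the integer points of that polytope, and we extend Pap's polyhedral theorem to all of its points.

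**Keywords** 2-matching · Factor-critical graph · Subtour polytope · Min–max formula

**Mathematics Subject Classification** 05C70 · 90C27

## 1 Introduction

Much of matching theory survives if nodes may be covered by prescribed factor-critical subgraphs as well as by edges [3, 9]. Less is known in the presence of weights. Cornuéjols and Pulleyblank [4] treated the odd cycles other than triangles, and Pap [13] developed a theory for arbitrary collections of odd cycles, each charged half of its weight. This raises the question of which other subgraphs can be admitted, and at which prices. We answer it for subgraphs listed in the input. The method also solves new cases of the problem for cycles.

Sections 1.2 and 1.3 review earlier work. Our results are summarized in Sect. 1.4, after the necessary definitions.

### 1.1 Notation

Let $G=(V,E)$ be a graph on $n$ nodes, possibly with parallel edges but without loops. Let $c\in\mathbb R^E$ be a cost vector of arbitrary sign. In algorithms all data are rational. For $X\subseteq V$ we write $E[X]$ for the induced edges, $G[X]$ for the induced subgraph, and $\delta(X)$ for the edges with exactly one end in $X$. The minimum cost of a perfect matching of $G[X]$ is $\mu(X)$. Minima over empty sets are $+\infty$, and $\mu(\emptyset)=0$. The graph $G[X]$ is *factor-critical* if $\mu(X-v)<\infty$ for all $v\in X$. Such a graph is connected.

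A *block* is a set $S\subseteq V$ of odd size with a real *price* $p(S)$. Let $\mathcal H$ be a finite collection of blocks, not necessarily on distinct sets. An *$\mathcal H$-factor* of $X$ is a partition of $X$ into edges and blocks of $\mathcal H$. Its cost is the sum of the edge costs and the prices. Let $f(X)$ be the minimum cost of an $\mathcal H$-factor of $X$, and let $f_1(X)$ be the minimum over those with exactly one block.

When an odd cycle $C$ serves as a block, its price is $c(C)/2$. If all blocks are of this kind, the $\mathcal H$-factors of $V$ are the restricted perfect 2-matchings of [13], with weights halved. (The loops permitted there can be replaced by triangles through two new nodes.)

A *dual* on $X$ consists of a laminar family $\mathcal L$ of odd subsets of $X$, containing all singletons, and of reals $y_B$ for its *members* $B$. We require $y_B\ge0$ for $|B|>1$, and

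$$\sum_{B\in\mathcal L:\ e\in\delta(B)}y_B\le c(e)\qquad\text{for }e\in E[X]. \tag{1}$$

An edge is *tight* if it has no slack in (1). We put

$$|y|=\sum_{B\in\mathcal L}y_B,\qquad Y(v)=\sum_{B\ni v}y_B,\qquad Y(Z)=\sum_{v\in Z}Y(v),$$

and call $|y|$ the *value* of the dual. A dual is *reduced* if $y_B>0$ whenever $|B|>1$. This can always be arranged by deleting members. The members contained in a member $B$ form a dual on $B$, denoted by $y^B$.

### 1.2 Known weighted results

We use the following form of Edmonds' theorem; see [14, Chapters 25–26].

**Theorem 1** (Edmonds [7]) *If $G[X]$ has a perfect matching, then some dual on $X$ has value $\mu(X)$. A cheapest perfect matching can be found in strongly polynomial time.*

The closest predecessor of this paper is the next theorem.

**Theorem 2** (Pap [13, Theorem 6]) *Let $\mathcal H$ consist of odd cycles. Suppose that $\mathcal H$ can be enumerated in polynomial time, or that it includes every odd cycle longer than a fixed constant $k$. Then a cheapest $\mathcal H$-factor of $V$ can be found in strongly polynomial time.*

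Pap also described the associated polytope by a totally dual integral system, for every collection of odd cycles.

Anshelevich and Karagiozova [1] gave a weakly polynomial algorithm for three-node blocks satisfying the *simplex condition* $2p(\{u,v,w\})\ge c(uv)+c(vw)+c(wu)$. Their main application, terminal backup, is solved in strongly polynomial time in [15]. Note that a block priced at no less than half the cost of one of its Hamiltonian cycles can be imitated by a cycle: replace one edge by a more expensive parallel copy. Such blocks, including those of [1], are thus within the reach of Theorem 2.

Simple 2-matchings, in which no edge is doubled, pose a different problem. For their weighted triangle-free version see Mömke [12].

### 1.3 Known unweighted results

Without weights, cycles play no special role. For listed factor-critical blocks, the existence of an $\mathcal H$-factor can be decided in polynomial time, by Cornuéjols, Hartvigsen and Pulleyblank [3] and Hell and Kirkpatrick [9]. Tutte's theorem extends as follows.

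**Theorem 3** (Cornuéjols and Hartvigsen [2]) *Suppose that every block induces a factor-critical graph. Then $V$ has an $\mathcal H$-factor if and only if, for each $X\subseteq V$, at most $|X|$ components of $G-X$ are factor-critical and have no $\mathcal H$-factor.*

Cornuéjols and Pulleyblank [5] treated the odd cycles longer than a constant. Loebl and Poljak [11] classified unweighted packing by edges and *all* copies of a fixed connected graph. Our classification concerns weights and *listed* copies.

### 1.4 Summary of the results and methods

For an odd set $S$ and an edge $uv\in E[S]$, let

$$\zeta_S(uv)=c(uv)+\mu(S-u)+\mu(S-v).$$

Call the edge *$q$-cheap in $S$* if $\zeta_S(uv)\le2q$.

**Definition 1** The *threshold* $\tau(S)$ is the least real $q$ for which the $q$-cheap edges form a connected graph on $S$. For $|S|=1$ we put $\tau(S)=-\infty$. A block is *admissible* if $p(S)\ge\tau(S)$.

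The threshold can be computed from $|S|$ matchings, and $\tau(S)<\infty$ exactly when $G[S]$ is factor-critical. Thus for zero costs and prices, admissibility is the hypothesis of Theorem 3. For triangles it is the simplex condition. Odd cycles are admissible by Proposition 1 below.

An admissible block need not be Hamiltonian, and it can be far cheaper than its Hamiltonian cycles. In $K_5$, give cost $0$ to two triangles sharing one node, and cost $L>0$ to the other edges. The threshold is $0$, while every Hamiltonian cycle costs at least $L$.

Our main algorithmic result strengthens Theorem 2. A *one-block oracle* takes an odd set $U$ and returns $f_1(U)$, together with a factor attaining it if there is one.

**Theorem 4** *Suppose that all blocks are admissible. Using $O(n^2)$ calls to a one-block oracle and strongly polynomial additional time, one can find, for every $r$, a cheapest $\mathcal H$-factor of $V$ with at most $r$ blocks, or decide that none exists. The oracle can be implemented in strongly polynomial time if $\mathcal H$ is*

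1. *a list of admissible blocks given in the input, or*
2. *the collection of all odd cycles outside a list given in the input,*

*or the union of two such collections.*

Even for cycles this goes beyond Theorem 2: forbidden cycles may have any length, and the number of cycles used may be limited. To forbid all odd cycles of length at most $k$ we list them, so in that case the exponent still depends on $k$.

The second result shows that the threshold cannot be lowered for any block. In this theorem only, blocks of even size are allowed as well. A *copy* of a graph is an embedding of it as a subgraph, not necessarily induced.

**Theorem 5** *Fix a graph $H$ on a node set $S$ with $|S|\ge3$. Consider the problem of finding a cheapest $\mathcal H$-factor, given $G$, $c$ and a list $\mathcal H$ of copies of $H$.*

(a) *Fix rational edge costs on $H$, which every listed copy must carry, and a rational price $p$. Compute $\tau$ and $\mu$ in $H$. The problem is strongly polynomial if $|S|$ is odd and $p\ge\tau(S)$, or if $|S|$ is even and $p\ge\mu(S)$. Otherwise it is NP-hard.*

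(b) *Fix $h\in\mathbb Q^{E(H)}$, allow arbitrary costs, and price each copy at $\frac12\sum_e h_ec(e)$. The problem is strongly polynomial if $|S|$ is odd and $h$ is in the subtour polytope of $H$, or if $|S|$ is even and $h/2$ is in the perfect matching polytope of $H$. Otherwise it is NP-hard.*

The subtour polytope is recalled in Sect. 2, where we also state a min–max formula and a polyhedral description.

Two ideas are taken from Pap [13]. One is to cap the growth of a blossom in Edmonds' algorithm by an oracle value. The other is that a blossom needs only one block. Our Lemma 6 extends his Lemma 8, and its proof follows his plan of adding ears and splitting a contracted node. The link between threshold graphs of quantities like $\zeta_S$ and optimal matching duals is due to Cygan, Gabow and Sankowski [6], and Lemma 4 is a variant of it. The main new step is Lemma 5, in which an admissible block is replaced by an odd cycle chosen to suit a given dual.

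## 2 The min–max formula and the polyhedral description

A *certificate* is a partition of $V$ into odd sets $B_i$, with reals $q_i$, such that

$$\tau(B_i)\le q_i\le f_1(B_i)\qquad\text{for all }i, \tag{2}$$

$$q_i+q_j\le c(uv)+\mu(B_i-u)+\mu(B_j-v)\qquad\text{for }uv\in E,\ u\in B_i,\ v\in B_j,\ i\ne j. \tag{3}$$

**Theorem 6** *If all blocks are admissible, then $f(V)$ is the supremum of $\sum q_i$ over all certificates. If $f(V)$ is finite, the supremum is attained. If in addition the edge costs are even integers and the prices are integers, it is attained with integers $q_i$.*

Let $|S|\ge3$. The *subtour polytope* of $G[S]$ consists of the vectors $h\ge0$ supported on $E[S]$ with

$$h(\delta(v))=2\quad(v\in S),\qquad h(\delta(X))\ge2\quad(\emptyset\ne X\subsetneq S).$$

Its integer points are the Hamiltonian cycles of $G[S]$. A *subtour block* is an odd set $S$ with a point $h$ of this polytope. Under a cost vector $c$, its price is $c\cdot h/2$.

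For a finite collection $\mathcal H$ of subtour blocks, represent an $\mathcal H$-factor of $V$ by twice the incidence vector of its edges plus the vectors $h$ of its blocks. If $x$ is this vector, the factor costs $c\cdot x/2$. Let $\mathcal P$ be the convex hull of all these vectors. Below, a superscript $a$ means that a quantity is computed with the cost vector $a$.

**Theorem 7** *For every finite collection of subtour blocks, $\mathcal P$ is the solution set of*

$$x\ge0,\qquad x(\delta(v))=2\quad(v\in V), \tag{4}$$

$$\sum_{e\in E[B]}a_ex_e+\sum_{uv\in E:\ u\in B,\ v\notin B}\bigl(q-\mu^a(B-u)\bigr)x_{uv}\ \ge\ 2q, \tag{5}$$

*where (5) is imposed for all odd $B$ with $|B|\ge3$, all $a\in\mathbb R^{E[B]}$, and all reals $q$ with $\tau^a(B)\le q\le f_1^a(B)$.*

When all vectors $h$ are integral, $\mathcal P$ is the polytope of [13, Theorem 7]. As in that theorem, the system is infinite.

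## 3 Duals and valid lower bounds

The first four lemmas concern ordinary matchings.

**Lemma 1** *Let $y$ be a dual on $X$, let $Z\subseteq X$, and let $N$ be a perfect matching of $G[X\setminus Z]$. Then $c(N)\ge|y|-Y(Z)$. In case of equality all edges of $N$ are tight. If moreover $y$ is reduced, then $|N\cap\delta(B)|+|Z\cap B|=1$ for every member $B$.*

*Proof* By (1), $c(N)+Y(Z)\ge\sum_By_B\bigl(|N\cap\delta(B)|+|Z\cap B|\bigr)$. The expression in parentheses is odd, and it equals $1$ for singletons. □

**Lemma 2** (cf. [13, Proposition 11]) *Let $\mu(X)<\infty$ and $t\in X$. There is a reduced dual on $X$ of value $\mu(X)$ in which $\{t\}$ is a maximal member and, if $|X|\ge4$, the set $X-t$ is not a member.*

*Proof* Take the dual of Theorem 1. Replace every non-singleton member containing $t$ by its complement in $X$, adding up the values of sets that coincide. The complement is odd and defines the same cut of $G[X]$, and the family stays laminar. If $X-t$ is now a non-singleton member, move its value to $\{t\}$. Finally, reduce the dual. □

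The next observation is the two-matching device of [5] and [13, Theorem 11].

**Lemma 3** *Let $S$ be odd, and let $R$ be a path in $G[S]$ with ends $u\ne v$. Let $S^\circ$ be $S$ without the inner nodes of $R$. The minimum of $c(C)+2\mu(S\setminus V(C))$ over the odd cycles $C\supseteq R$ of $G[S]$ equals*

$$\begin{cases}c(R)+\mu(S^\circ-u)+\mu(S^\circ-v)&\text{if }R\text{ has odd length},\\ c(R)+\mu(S^\circ)+\mu(S^\circ-u-v)&\text{if }R\text{ has even length}.\end{cases}$$

*A minimizing cycle is obtained from the two matchings. In particular, if $R$ is a single edge $uv$, the minimum is $\zeta_S(uv)$.*

*Proof* Given $C$, distribute the edges of the path $C\setminus R$ alternately between two matchings, and add a cheapest perfect matching of $S\setminus V(C)$ to both. This gives perfect matchings of the two displayed sets.

Conversely, the union of two such matchings has a component that is a $u$–$v$ path, of parity opposite to that of $R$. With $R$ it forms an odd cycle $C$. What remains of either matching is a perfect matching of $S\setminus V(C)$. □

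**Definition 2** A dual $y$ on an odd set $S$ is *exact* if $\mu(S-v)=|y|-Y(v)$ for all $v\in S$.

We put $y_S=0$ if $S$ is not a member. Changing $y_S$ affects neither (1) nor exactness.

**Lemma 4** *Let $S$ be odd.*

(a) *If $|S|\ge3$, every dual on $S$ satisfies $|y|-y_S\le\tau(S)$, with equality if it is exact.*

(b) *For a real $q$, there is an exact dual on $S$ of value $q$ if and only if $q\ge\tau(S)$.*

*Proof* (a) We may assume that $S$ is not a member. Then every connected graph on $S$ has an edge $uv$ joining two maximal members. For such an edge $c(uv)\ge Y(u)+Y(v)$, so $\zeta_S(uv)\ge2|y|$ by Lemma 1. Hence $\tau(S)\ge|y|$.

Now let $y$ be exact. By Lemma 1, the cheapest perfect matchings of the sets $S-v$ use only tight edges. So the tight edges form a factor-critical, hence connected, graph on $S$. Each tight edge has $c(uv)\le Y(u)+Y(v)$, and thus $\zeta_S(uv)\le2|y|$. Hence $\tau(S)\le|y|$.

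(b) The case $|S|=1$ is trivial, and otherwise necessity follows from (a). Let $|S|\ge3$ and $q\ge\tau(S)$, so that $G[S]$ is factor-critical. Join a new node $t$ to each $v\in S$ by an edge of cost $-\mu(S-v)$. A cheapest perfect matching of $S+t$ costs $0$, and each new edge lies in one.

Take the dual of Lemma 2, and let $y$ be its restriction to $S$. The member $\{t\}$ has value $-|y|$. All edges $tv$ are tight by Lemma 1, so $Y(v)-|y|=-\mu(S-v)$. Thus $y$ is exact, and $|y|=\tau(S)$ by (a). Add the member $S$ with value $q-\tau(S)$. □

**Proposition 1** *A subtour block is admissible under every cost vector.*

*Proof* Let $(S,h)$ be the block and let $\emptyset\ne X\subseteq S$. Each component of $G[S]-X$ is joined to $X$ by edges of total $h$-value at least $2$. So there are at most $|X|$ components. Consequently, for $v\in S$ and $X'\subseteq S-v$, the graph $G[S]-v-X'$ has at most $|X'|+1$ odd components, and by parity at most $|X'|$. By Tutte's theorem $G[S]$ is factor-critical.

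Lemma 4 now gives a dual of value $\tau(S)$ with $y_S=0$. Therefore $c\cdot h\ge\sum_By_B\,h(\delta(B))\ge2\tau(S)$. □

From here to the end of Sect. 5, all blocks are admissible.

**Lemma 5** *Let $y$ be a dual on $X$ with $|y^B|\le f(B)$ for every member $B$. Then $|y|\le f(X)$.*

*Proof* Take an $\mathcal H$-factor of $X$. Without increasing its cost, we refine it to a partition into edges, blocks and *new cycles*. A new cycle $C$ is odd and costs $c(C)/2$, but need not belong to $\mathcal H$. A part *crosses* a member $B$ if it meets both $B$ and $X\setminus B$. A member is *closed* if no part crosses it. The *depth* of a block is the number of members containing it.

Go through the blocks of the factor in order of nondecreasing depth. If the current block $S$ lies in a closed member, keep it. Otherwise $|S|\ge3$. Let $A$ be maximal among the members that meet $S$ without containing it. By admissibility, some edge that is $p(S)$-cheap in $S$ joins $S\cap A$ to $S\setminus A$. By Lemma 3 it lies on an odd cycle $C$ of $G[S]$ with

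$$c(C)/2+\mu(S\setminus V(C))\le p(S).$$

Replace $S$ by the new cycle $C$ and a cheapest perfect matching of $S\setminus V(C)$.

Consider a member $B$ containing $V(C)$. It properly contains $A$, so it contains $S$. Hence some part crosses $B$ at the time when $S$ is replaced. If this part is a block $S'$, then every member containing $S'$ properly contains $B$. So $S'$ has smaller depth than $S$ and has already been kept. In all cases the crossing part is never changed again, and $B$ never becomes closed. On the other hand, closed members stay closed. So in the end every remaining block lies in a closed member, and no new cycle does.

Let $B_1,\dots,B_l$ be the maximal closed members at that point. The parts inside $B_i$ form an $\mathcal H$-factor of $B_i$, so they cost at least $|y^{B_i}|$. All other parts are edges or new cycles. Let $x$ be $1$ on these edges, $\frac12$ on the edges of these cycles, and $0$ elsewhere.

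If a member $B$ lies in some $B_i$, then $x(\delta(B))=0$. Otherwise $B$ is crossed by a part, and by laminarity this part lies in no $B_i$. Then $x(\delta(B))\ge1$, with equality if $B$ is a singleton. Therefore

$$c\cdot x\ \ge\ \sum_By_B\,x(\delta(B))\ \ge\ |y|-\sum_i|y^{B_i}|.$$

So the total cost is at least $|y|$. □

The next lemma lets us replace $f$ by $f_1$. Its proof is given in Sect. 7.

**Lemma 6** *If $U$ is odd and $\tau(U)\le f(U)$, then $f(U)=f_1(U)$.*

**Definition 3** A dual is *valid* if, for every member $B$, the dual $y^B$ is exact and $|y^B|\le f_1(B)$.

**Lemma 7** (a) *A valid dual on $X$ has value at most $f(X)$.*

(b) *A reduced exact dual on $B$ of value at most $f_1(B)$ is valid.*

*Proof* (a) By Lemma 5 it suffices to show that $|y^B|\le f(B)$ for all members $B$. We use induction on $|B|$. For singletons $f=f_1$. Otherwise the members properly contained in $B$ form a dual on $B$, of value $\tau(B)$ by Lemma 4(a). Induction and Lemma 5 give $\tau(B)\le f(B)$. By Lemma 6, $f(B)=f_1(B)\ge|y^B|$.

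(b) Let $A$ be a member, let $v\in A$, and let $N$ be a cheapest perfect matching of $B-v$. By Lemma 1 its edges are tight. Exactly one of them leaves each member not containing $v$, and none leaves any other member. So $N$ splits into perfect matchings $N'$ of $A-v$ and $N''$ of $B\setminus A$, with

$$c(N')=\sum_{A'\subseteq A,\ v\notin A'}y_{A'},\qquad c(N'')=\sum_{A'\cap A=\emptyset}y_{A'}\le|y|-|y^A|.$$

As $v$ was arbitrary, the first equation and Lemma 1 show that $y^A$ is exact. The second, together with $|y|\le f_1(B)\le f_1(A)+c(N'')$, gives $|y^A|\le f_1(A)$. □

## 4 The primal–dual algorithm

We now construct a valid dual of value $f(V)$. The *children* of a member are the maximal members properly contained in it. A *state* consists of a dual on $V$ and an edge set $M$ with the following properties.

(S1) The children of each non-singleton member are joined into an odd cycle by stored tight edges.

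(S2) $|y^B|\le f_1(B)$ for each member $B$.

(S3) $M$ is a matching of tight edges in the graph obtained by contracting the maximal members.

A maximal member is *exposed* if $M$ misses it, and *saturated* if equality holds in (S2).

**Proposition 2** *The dual of a state is valid. If there are $r$ exposed members and all are saturated, the state yields a cheapest $\mathcal H$-factor of $V$. This factor has cost $|y|$ and exactly $r$ blocks.*

*Proof* Let $A',A''$ be two children of one member, or two maximal members, and suppose that $y^{A'}$ and $y^{A''}$ are exact. A tight edge $u'u''$ with $u'\in A'$ and $u''\in A''$ then satisfies

$$c(u'u'')+\mu(A'-u')+\mu(A''-u'')=|y^{A'}|+|y^{A''}|. \tag{6}$$

We show by induction that every $y^B$ is exact. This is clear for singletons. If $A$ is a child of $B$, pair the other children along the stored cycle. By (6),

$$\mu(B\setminus A)\le|y^B|-y_B-|y^A|. \tag{7}$$

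For $v\in A$, adding a cheapest perfect matching of $A-v$ gives a perfect matching of $B-v$ that attains the bound of Lemma 1. So $y^B$ is exact, and the dual is valid by (S2).

Now cover each pair of members matched by $M$ as in (6). Cover each exposed member $B$ by a factor attaining $f_1(B)=|y^B|$. The total cost is $|y|$, which is optimal by Lemma 7(a). □

Start with $M=\emptyset$ and the singletons. Give each singleton as its value the least of the numbers $0$, $c(e)/2$ for $e\in E$, and $f_1(\{v\})$ for $v\in V$.

A *phase* takes an exposed unsaturated member as its root. It grows an $M$-alternating tree of tight edges in the contracted graph. Members of the tree at even distance from the root are *outer*, and the others are *inner*. The phase repeatedly performs the first applicable step below.

1. If an outer member $B$ is saturated, switch $M$ along the tree path from the root to $B$. Now $B$ is exposed. End the phase.
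2. If a tight edge joins an outer member to an exposed member outside the tree, augment $M$ and end the phase.
3. If a tight edge joins an outer member to a matched member outside the tree, add this member and its mate to the tree.
4. If a tight edge joins two outer members, it closes an odd cycle with the tree. Store the cycle and shrink it to a new outer member $B$ with $y_B=0$. Call the oracle for $B$.
5. If an inner non-singleton member $B$ has $y_B=0$, delete it. Let $A$ be its child met by the edge of $M$, and let $A'$ be its child met by the other tree edge at $B$. Extend $M$ by pairing the children other than $A$ along the stored cycle. In the tree, replace $B$ by the even path from $A'$ to $A$ on that cycle.
6. Add $\varepsilon$ to $y_B$ for all outer members, and subtract it for all inner members. Here $\varepsilon$ is the least of the following quantities:
   - the slack of an edge from an outer member to a member outside the tree;
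   - half the slack of an edge between two outer members;
   - $y_B$ for an inner non-singleton member $B$;
   - $f_1(B)-|y^B|$ for an outer member $B$.

Apart from Step 1, the oracle call and the last bound on $\varepsilon$, these are the steps of Edmonds' algorithm. They preserve dual feasibility, (S1) and (S3).

In Step 6, $|y^B|$ increases only for outer members, so (S2) is preserved. In Step 4, the old members inside $B$ form a valid dual on $B$. Hence $|y^B|\le f(B)\le f_1(B)$ by Lemma 7(a), and (S2) holds for the new member too.

Step 6 increases $|y|$ by $\varepsilon$. If $\varepsilon=\infty$, there are states of arbitrarily large value. Then $f(V)=\infty$ by Lemma 7(a), and we stop.

**Proposition 3** *The algorithm stops after $O(n^2)$ steps.*

*Proof* Each completed phase decreases the number of exposed unsaturated members, so there are at most $n$ phases. Within a phase, a node of $G$ that lies in an outer member continues to do so, and Step 3 increases the number of such nodes. Members created in Step 4 survive the phase, and Step 5 deletes only members present at its start. Since $|\mathcal L|\le2n$, Steps 3–5 occur $O(n)$ times in a phase. Each Step 6 is followed by one of Steps 1–5. □

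*Proof of Theorem 6, except for integrality* Given a certificate, use Lemma 4(b) to choose a reduced exact dual of value $q_i$ on each $B_i$. These duals are valid by Lemma 7(b). They satisfy $Y(u)=q_i-\mu(B_i-u)$ for $u\in B_i$, so by (3) their union is a dual on $V$. Lemma 7(a) gives $\sum q_i\le f(V)$.

Conversely, the maximal members $B_i$ of any state, with $q_i=|y^{B_i}|$, form a certificate. Indeed, (2) follows from Lemma 4(b) and (S2), and (3) follows from exactness and (1). The algorithm ends either with a state of value $f(V)$ or with states of unbounded value. □

*Proof of Theorem 7* By Proposition 1, Theorem 6 applies to every cost vector. Clearly $\mathcal P$ satisfies (4). Given $B$, $a$ and $q$, let $c$ be the coefficient vector of (5). The set $B$ with the number $q$, and the remaining singletons with the number $0$, form a certificate for $c$. Hence $\mathcal P$ satisfies (5).

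Conversely, let $x$ satisfy (4) and (5). Take any cost vector $c$ and any certificate for it. Add up the inequalities (5) for $B=B_i$, $a=c|_{E[B_i]}$ and $q=q_i$. For singletons these are multiples of the degree equations. By (3) and $x\ge0$ we get $c\cdot x\ge2\sum q_i$. Thus

$$c\cdot x\ge2f(V)=\min\{c\cdot x':x'\in\mathcal P\}$$

for every $c$. It follows that $\mathcal P$ is nonempty and contains $x$. □

## 5 Integrality, the number of blocks, and running time

*Proof of the integrality statement in Theorem 6* The initial dual is integral. While $y$ is integral, a tight edge $uv$ satisfies $Y(u)+Y(v)\equiv c(uv)\equiv0\pmod2$. The nodes of $G$ that lie in members of the tree are connected by tight edges, so their values $Y(v)$ have the same parity. An edge between two outer members therefore has even slack. The other bounds on $\varepsilon$ are integral, so $y$ stays integral. □

To limit the number of blocks we use a Lagrangian argument. Raising every price by $\rho\ge0$ preserves admissibility and replaces $f_1$ by $f_1+\rho$. A *$\rho$-state* is a state for the raised prices in which all exposed members are saturated. If $f(V)<\infty$, Sect. 4 produces a $0$-state.

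Let a $\rho$-state have $r$ exposed members, and let $P$ be its factor. By Proposition 2, every factor $P'$ with $r'$ blocks satisfies, in the original prices,

$$\operatorname{cost}(P)+\rho r\le\operatorname{cost}(P')+\rho r'. \tag{8}$$

So $P$ is cheapest among the factors with at most $r$ blocks.

**Proposition 4** *Given a $\rho$-state with $r\ge2$ exposed members, $O(n)$ steps suffice either to find a $\rho'$-state with $\rho'\ge\rho$ and $r-2$ exposed members, or to show that no $\mathcal H$-factor of $V$ has fewer than $r$ blocks.*

*Proof* Grow an alternating forest rooted at all exposed members. If a tight edge joins outer members of different trees, augment $M$ and stop. Otherwise apply Steps 3–6 to the forest, with two changes in Step 6: omit the last bound on $\varepsilon$, and increase $\rho$ by $\varepsilon$.

No $|y^B|$ grows by more than $\varepsilon$, and for roots it grows by exactly $\varepsilon$. So Step 6 preserves (S2) and the saturation of the roots. Step 4 preserves (S2) as before. If the new member $B$ has a root $A$ as a child, then (7) gives

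$$f_1(B)+\rho\le f_1(A)+\rho+\mu(B\setminus A)\le|y^B|,$$

so the new root is saturated. The steps are counted as in Proposition 3.

If $\varepsilon=\infty$, there are $\rho$-states with $r$ exposed members for arbitrarily large $\rho$. Since there are finitely many factors, (8) then excludes $r'<r$. □

The number of blocks in a factor of $V$ has the parity of $n$. So at most $n/2$ applications of Proposition 4 answer the problem for every bound on this number.

Altogether there are $O(n^2)$ steps and oracle calls. Each step uses polynomially many additions, subtractions, comparisons and halvings. A dual change at most doubles the common denominator of the numbers in use, and multiplies their largest absolute value by $O(n)$. Their size is therefore polynomial in that of the input and the oracle answers. This proves the first part of Theorem 4.

## 6 Complexity of the oracle and sharpness of the threshold

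*Proof of Theorem 4, concluded* For listed blocks,

$$f_1(U)=\min\{p(S)+\mu(U\setminus S):S\in\mathcal H,\ S\subseteq U\},$$

which takes one matching computation per block.

Now let $\mathcal H$ consist of the odd cycles outside a list. We classify them by their first deviation from the list, as is customary in ranking algorithms [10]. Let $\mathcal Q$ consist of the one-node paths and all paths contained in listed cycles. Its size is polynomial in that of the input.

Walk along an unlisted odd cycle $C$ of $G[U]$. Let $Q$ be the longest initial path that belongs to $\mathcal Q$, and let $e$ be the next edge. Either $Q+e=C$, or $Q+e$ is a path outside $\mathcal Q$.

It therefore suffices to examine the pairs $Q\in\mathcal Q$, $e\in E$ with $Q+e$ in $G[U]$. If $Q+e$ is an unlisted odd cycle, complete it by a cheapest matching. If $Q+e$ is a path outside $\mathcal Q$, then all odd cycles containing it are unlisted, and Lemma 3 finds the best of them. The cheapest candidate attains $f_1(U)$.

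For a union of two collections, take the better of the two answers. □

*Proof of Theorem 5* Adding edges cannot increase $\mu$ or $\tau$. So in the positive cases with $|S|$ odd the blocks are admissible, by Proposition 1 in case (b), and Theorem 4 applies. In the positive cases with $|S|$ even, every block can be replaced by a perfect matching at no extra cost, and Theorem 1 applies.

*Hardness in (a).* Join all non-adjacent pairs of $H$ by edges of a large cost $L$, obtaining a graph $H^+$. From now on $\mu$ and $\tau$ refer to $H^+$. Let $\theta=\tau(S)$ if $|S|$ is odd, and $\theta=\mu(S)$ if $|S|$ is even. Then $\theta$ is finite. For large $L$ the new edges create no $p$-cheap edge and no perfect matching of cost at most $p$, so $\theta>p$.

We claim that there are a dual $y$ on $S$ of value $\theta$ and a set $Z$ of three or four nodes with

$$\mu(S\setminus Z)=\theta-Y(Z). \tag{9}$$

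If $|S|$ is odd, take a reduced exact dual of value $\theta$. By Lemma 4(a), $S$ is not a member, so there are at least three maximal members. Choose $v\in S$ and a cheapest perfect matching $N$ of $S-v$. By Lemma 1, $N$ has an edge $uu'$ joining two maximal members, and $c(uu')=Y(u)+Y(u')$. Put $Z=\{v,u,u'\}$.

If $|S|$ is even, take the dual of Lemma 2. It has at least four maximal members. By Lemma 1, a cheapest perfect matching $N$ of $S$ has two tight edges that each join two maximal members. Let $Z$ consist of their ends.

In both cases, deleting the chosen edges from $N$ proves "$\le$" in (9), and Lemma 1 gives the reverse inequality. The dual may be taken rational, since for a fixed laminar family all requirements are linear with rational data.

We reduce from exact cover by sets of size $d=|Z|$. This is NP-complete for $d=3$ [8]. For $d=4$, take an instance with triples on $3l$ elements, add $l$ new elements, and extend each triple by each of them.

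Create a node for each element. For each of the $m$ given sets, create a disjoint copy of $H^+$ and list its subgraph $H$ as a block. Join the nodes of $Z$ in this copy bijectively to the elements of the set. The edge at $v\in Z$ gets the cost

$$w(v)=Y(v)-(\theta-p)/d.$$

In a factor, each element is matched into exactly one copy. Consider one copy, and let $Z'\subseteq Z$ be the set of its nodes matched to elements. If $Z'=\emptyset$, the cheapest way to cover the copy costs $p$. Otherwise the cheapest way, including the edges to the elements, costs

$$\mu(S\setminus Z')+w(Z')\ \ge\ \theta-(\theta-p)|Z'|/d\ \ge\ p$$

by Lemma 1. By (9), equality holds throughout exactly when $Z'=Z$. Hence a factor of cost at most $mp$ exists if and only if there is an exact cover.

*Hardness in (b).* It suffices to find rational costs on $H$ for which $p=c\cdot h/2$ falls under the hard case of (a). If $|S|$ is even, separate $h/2$ from the perfect matching polytope. If $|S|$ is odd, choose $c$ and a dual according to a violated constraint, with all unspecified values zero:

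- If $h_e<0$, let $c=\chi_e$.
- If $h(\delta(v))\ne2$, let $c=\pm\chi_{\delta(v)}$ and $y_{\{v\}}=\pm1$, with the sign of $2-h(\delta(v))$.
- If $h(\delta(X))<2$ for some $\emptyset\ne X\subsetneq S$, let $B$ be the odd one of $X$ and $S\setminus X$. Let $c=\chi_{\delta(B)}$ and $y_B=1$.

Here $\chi$ denotes an incidence vector. In each case $c\cdot h/2<|y|\le\tau(S)$ by Lemma 4(a). □

## 7 Proof of Lemma 6

We use only Lemmas 1–4. All blocks are admissible and $\tau(U)\le f(U)$. We may assume that $f(U)<\infty$.

A *plan* is a partition of $U$ into the edges of a matching $M$ and odd sets $S_1,\dots,S_r$, with reals $q_i\ge\max\{\tau(S_i),f_1(S_i)\}$. Its cost is $c(M)+\sum q_i$. A plan can be turned into an $\mathcal H$-factor with $r$ blocks at no extra cost, so it costs at least $f(U)$. By admissibility, a cheapest $\mathcal H$-factor is a plan of cost $f(U)$.

Among the plans of cost $f(U)$, choose one with $r$ minimum and, subject to this, with $T=\bigcup S_i$ as large as possible. If $r=1$ we are done. Suppose that $r\ge3$. We will construct a dual on $U$ that contradicts Lemma 4(a).

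Put $W=U\setminus T$, so that $c(M)=\mu(W)$. For $u\in S_i$ put $w(u)=q_i-\mu(S_i-u)$. This is finite, because $\tau(S_i)<\infty$.

A *link* is a path between two nodes $u,v\in T$, or a cycle through a node $u=v\in T$, whose other nodes lie in $W$ and are covered by edges of $M$ belonging to it. A single edge inside some $S_i$ does not count as a link. Thus a link $Q$ is alternating and has odd length. Define

$$\lambda(Q)=c(Q\setminus M)-c(Q\cap M)-w(u)-w(v).$$

**Proposition 5** *Every link $Q$ has $\lambda(Q)>0$.*

*Proof* Suppose first that $u\in S_i$ and $v\in S_j$ with $i\ne j$. Switch $M$ along $Q$, and replace $S_i$ and $S_j$ by cheapest perfect matchings of $S_i-u$ and $S_j-v$. This gives a plan with $r-2$ sets and cost $f(U)+\lambda(Q)$. The minimality of $r$ yields $\lambda(Q)>0$.

Now suppose that $u,v\in S_i$ and $\lambda(Q)\le0$. Put $S'=S_i\cup V(Q)$ and $q'=q_i+c(Q\cap M)$. Then $S'\supsetneq S_i$ and $f_1(S')\le q'$. We show that also $\tau(S')\le q'$.

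An edge that is $q_i$-cheap in $S_i$ is $q'$-cheap in $S'$, as we see by adding $Q\cap M$ to both matchings. Next, there is an odd cycle $C\supseteq Q$ in $G[S']$ with

$$c(C)+2\mu(S'\setminus V(C))=c(Q)+\mu(S_i-u)+\mu(S_i-v)=\lambda(Q)+2q'\le2q'.$$

For $u\ne v$ this is Lemma 3, and for $u=v$ we take $C=Q$. By the single-edge case of Lemma 3, every edge of $Q$ is $q'$-cheap in $S'$. So the $q'$-cheap edges connect $S'$.

Replacing $S_i,q_i,M$ by $S',q',M\setminus Q$ gives a plan with the same cost, the same $r$ and a larger $T$. This is a contradiction. □

Choose $\varepsilon>0$ such that $\lambda(Q)\ge2\varepsilon$ for all links.

**Proposition 6** *There is a dual $y$ on $W$ of value $c(M)$ such that $c(uv)\ge w(u)+\varepsilon+Y(v)$ for every edge $uv$ with $u\in T$ and $v\in W$.*

*Proof* Add to $G[W]$ two nodes $s,t$ and an edge $st$ of cost $2\varepsilon$. For each edge $uv$ with $u\in T$ and $v\in W$, add edges $sv$ and $tv$, both of cost $c(uv)-w(u)$.

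The matching $M+st$ is a cheapest perfect matching of this graph. Indeed, an alternating cycle inside $W$ cannot improve it, since $c(M)=\mu(W)$. Any other alternating cycle contains $st$ and corresponds to a link $Q$. It changes the cost by $\lambda(Q)-2\varepsilon\ge0$.

Take the dual $z$ of Lemma 2, in which $\{t\}$ is a maximal member. Let $y$ be its restriction to the members contained in $W$. This is a dual on $W$, because the discarded non-singleton members have nonnegative values. Let $\sigma$ be the total value of the members containing $s$. The edge $st$ is tight, so $\sigma+z_{\{t\}}=2\varepsilon$. Hence $|y|=c(M)$.

For $v\in W$, let $\alpha$ be the total value of the members containing both $s$ and $v$. The constraints (1) for the two copies of $uv$ read

$$c(uv)-w(u)\ge\sigma-\alpha+Y(v),\qquad c(uv)-w(u)\ge z_{\{t\}}+\alpha+Y(v).$$

Their average is the required inequality. □

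By Lemma 4(b), each $S_i$ carries an exact dual of value $q_i+\varepsilon$. In it $Y(u)=w(u)+\varepsilon$ for all $u\in S_i$. Take the union of these duals and the dual of Proposition 6.

The union satisfies (1) inside $W$ and inside each $S_i$. It satisfies (1) on edges between $T$ and $W$ by Proposition 6. An edge $uv$ between different sets $S_i$ is a link, so $c(uv)\ge w(u)+w(v)+2\varepsilon$, which is (1) again.

We have obtained a dual on $U$ in which $U$ is not a member. Its value is

$$c(M)+\sum_iq_i+r\varepsilon=f(U)+r\varepsilon>\tau(U),$$

contrary to Lemma 4(a). Hence $r=1$, and $f(U)=f_1(U)$. □
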